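\documentclass[9pt,technote]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{A Short Convergence Proof for Distributed PageRank Algorithms
with IID Randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
The distributed randomized PageRank algorithm (DRPA) of Ishii and
Tempo estimates the PageRank value by a time average of locally
updated states. For a stochastic link matrix and pages selected
uniformly in an independent and identically distributed (iid) way,
Zhao, Chen, and Fang proved that the error after $k$ steps is almost
surely $o(k^{-1/2+\epsilon})$ for every $\epsilon>0$. This note gives
a short, self-contained proof, with the bound $O(\sqrt{\log k/k})$.
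Summing the recursion bounds the error by an average of bounded
centered terms, which is then controlled by Markov's inequality and
the Borel--Cantelli lemma. The same proof covers simultaneous updates
by independently activated pages with a common activation probability.
\end{abstract}

\section{Introduction}

PageRank \cite{BrinPage} ranks web pages by letting each page
distribute its own score over the pages it links to. Let the pages be
numbered $1,\dots,n$, where $n>2$, and let $n_j$ be the number of
links leaving page $j$. The links are recorded in the matrix
\begin{align*}
A=[a_{ij}]_{n\times n},\quad a_{ij}=
\begin{cases}
1/n_j,&\text{if page $j$ links to page $i$},\\
0,&\text{otherwise},
\end{cases}
\end{align*}
and the PageRank value $x^*$ solves a damped form of the equation
$x=Ax$.

For a large web, even one multiplication by $A$ is expensive. In the
DRPA of Ishii and Tempo \cite{IshiiTempo}, each step uses only the
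links of one randomly selected page. The state generally keeps
oscillating, but if $A$ is stochastic and the selections are iid and
uniform, its time average tends to $x^*$ in mean square. Under the
same assumptions, Zhao, Chen, and Fang \cite{ZCF} established almost
sure convergence with the rate $o(k^{-1/2+\epsilon})$. They apply two
theorems on stochastic approximation with expanding truncations
\cite{Chen}. To check the noise conditions, they expand the state into
products of random matrices, truncate the expansion, and split time
into subsequences along which the truncated terms are eventually
independent.

Two other routes are available. Ravazzi, Frasca, Tempo, and Ishii
\cite{Ravazzi1}\cite{Ravazzi2} obtain almost sure convergence of time
averages for randomized affine dynamics, without a rate. They
construct an invariant distribution by backward iteration, apply the
ergodic theorem to a stationary trajectory, and compare that
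trajectory with the given one. A rate can be derived from Hoeffding
inequalities for Markov chains in the line of Glynn and Ormoneit
\cite{GO}, such as \cite[Lemma 1]{Xing} and \cite{Sandric}. This route
needs an invariant distribution and summable convergence to it, from
which a bounded solution of the Poisson equation and then a martingale
are built.

The purpose of this note is to prove both theorems of \cite{ZCF},
under their assumptions, directly from the recursion. We sum the
recursion before estimating anything. The summed error then appears on
both sides of one identity, contracted on the right, and the triangle
inequality bounds it by the summed one-step noise. No matrix product,
invariant distribution, or Poisson series is formed, and convergence
of the mean state is not needed. The only results quoted from
probability are Markov's inequality and the Borel--Cantelli lemma.

Both devices in the proof are classical. Summing one-step prediction
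errors goes back at least to Breiman \cite{Breiman}. The work closest
to ours is that of Mou et al.\ \cite[Section 5.1]{Mou}, who, following
Polyak and Juditsky \cite{PJ}, start their analysis of averaged linear
stochastic approximation from a telescoping identity. Our identity
(\ref{sum}) is an instance of theirs. The exponential estimate is due
to Hoeffding \cite{Hoeffding} and Azuma \cite{Azuma}, and we include
its proof. What the note contributes is the reduction of the whole
convergence analysis of DRPA to these two steps.

Section II describes the algorithm and states the theorems, and
Section III proves them. Section IV treats simultaneous updates, and
Section V closes the note.

{\em Notations.} We write $\|y\|_1=\sum_i|y_i|$ and use $\|y\|$ for
the Euclidean norm, so that $\|y\|\leq\|y\|_1$. A probability vector
has nonnegative entries with sum $1$, and $u=[1/n\cdots1/n]^T$ is the
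uniform one. Two probability vectors differ by at most $2$ in
$\|\cdot\|_1$. A square matrix $P$ is stochastic if its columns are
probability vectors. Such a matrix maps probability vectors to
probability vectors and, by the triangle inequality, satisfies
\begin{align}
\|Py\|_1\leq\|y\|_1,\quad y\in\mathbb{R}^n.\label{norm}
\end{align}

\section{Distributed Randomized PageRank Algorithm}

Fix $\alpha\in(0,1)$. We keep the standing assumption of
\cite{IshiiTempo} and \cite{ZCF}, which says that every page has an
outgoing link.
\begin{itemize}
\item[A1)] The link matrix $A$ is stochastic.
\end{itemize}

\begin{definition}(\cite{BrinPage})
Under A1), the PageRank value is the probability vector $x^*$ such
that
\begin{align}
x^*=(1-\alpha)Ax^*+\alpha u.\label{pr}
\end{align}
\end{definition}

There is exactly one such vector, since by (\ref{norm}) the right-hand
side defines a contraction of the set of probability vectors.

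The local link matrix of page $i$ keeps row $i$ and column $i$ of $A$
and moves the remaining weight to the diagonal:
\begin{align}
(A_i)_{jl}\triangleq
\begin{cases}
a_{jl},&i\in\{j,l\},\\
1-a_{il},&j=l\neq i,\\
0,&\text{otherwise}.
\end{cases}\label{Ai}
\end{align}
Let $\theta(0),\theta(1),\dots$ be iid and uniform on $\{1,\dots,n\}$.
Starting from any given probability vector $x_0$, DRPA computes
\begin{align}
x_{k+1}&=(1-\alpha_1)A_{\theta(k)}x_k+\alpha_1u,\quad k\geq0,
\label{alg}\\
\overline{x}_k&=\frac1k\sum_{l=0}^{k-1}x_l,\quad k\geq1,\label{avg}
\end{align}
where $\alpha_1\triangleq\frac{2\alpha}{n-\alpha(n-2)}\in(0,1)$. Ishii
and Tempo chose this value so that $x^*$ is fixed by the mean update.
We include the verification.

\begin{lemma}\label{lem}(\cite{IshiiTempo})
Under A1), the matrices $A_i$ and
$\overline{A}\triangleq EA_{\theta(k)}$ are stochastic, and
\begin{align}
x^*=(1-\alpha_1)\overline{A}x^*+\alpha_1u.\label{fix}
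\end{align}
\end{lemma}

{\em Proof:} Column $i$ of $A_i$ is a column of $A$, and any other
column $l$ consists of $a_{il}$, $1-a_{il}$, and zeros. Hence $A_i$
and $\overline{A}$ are stochastic. Each off-diagonal entry of $A$ is
kept in $A_{\theta(k)}$ with probability $p=2/n$ and is otherwise
replaced by zero. Thus
\begin{align*}
\overline{A}-I=p(A-I),
\end{align*}
because the two sides agree off the diagonal and have zero column
sums. Now (\ref{pr}) and (\ref{fix}) read, respectively,
\begin{align*}
(A-I)x^*&=\frac{\alpha}{1-\alpha}(x^*-u),\\
(\overline{A}-I)x^*&=\frac{\alpha_1}{1-\alpha_1}(x^*-u).
\end{align*}
Since $\frac{\alpha_1}{1-\alpha_1}=\frac{p\alpha}{1-\alpha}$, the
second equation is $p$ times the first.\hfill$\blacksquare$

The following are Theorems 1 and 2 of \cite{ZCF}, the second with an
explicit bound added.

\begin{theorem}\label{thm1}
Assume A1), and let $\{\theta(k)\}$ be iid and uniform. For every
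initial probability vector, the estimate (\ref{alg})--(\ref{avg})
satisfies $\overline{x}_k\to x^*$ almost surely.
\end{theorem}

\begin{theorem}\label{thm2}
Under the assumptions of Theorem \ref{thm1}, almost surely
\begin{align}
\|\overline{x}_k-x^*\|_1\leq\frac{2+4\sqrt{k\log k}}{\alpha_1k}
\label{rate}
\end{align}
for all sufficiently large $k$. In particular, almost surely
$\|\overline{x}_k-x^*\|=o(k^{-1/2+\epsilon})$ for every
$\epsilon\in(0,\frac12)$.
\end{theorem}

\section{Convergence Analysis}

Let $\mathscr{F}_l$ be the $\sigma$-algebra generated by the random
choices made before time $l$. We need one probabilistic estimate.

\begin{proposition}\label{prop}(\cite{Hoeffding}\cite{Azuma})
For $l\geq0$, let $d_l\in\mathbb{R}^n$ be
$\mathscr{F}_{l+1}$-measurable with $\|d_l\|_1\leq2$ and
$E[d_l\,|\,\mathscr{F}_l]=0$. Set $D_k\triangleq\sum_{l=0}^{k-1}d_l$.
Then for $k\geq1$ and $r>0$,
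\begin{align}
\mathbb{P}\{\|D_k\|_1>r\}\leq2^ne^{-r^2/(8k)}.\label{tail}
\end{align}
\end{proposition}

{\em Proof:} Fix $v\in\{-1,1\}^n$ and $t>0$. By convexity,
$e^{tz}\leq\cosh2t+\frac z2\sinh2t$ for $|z|\leq2$. Taking $z=v^Td_l$
gives
\begin{align*}
E\big[e^{tv^Td_l}\,\big|\,\mathscr{F}_l\big]\leq\cosh2t\leq e^{2t^2},
\end{align*}
so $Ee^{tv^TD_k}\leq e^{2kt^2}$ by induction on $k$. Markov's
inequality with $t=r/(4k)$ yields
$\mathbb{P}\{v^TD_k>r\}\leq e^{-r^2/(8k)}$. Since
$\|D_k\|_1=\max_vv^TD_k$, summing over $v$ proves
(\ref{tail}).\hfill$\blacksquare$

\medskip
{\em Proof of Theorems \ref{thm1} and \ref{thm2}:} By Lemma \ref{lem},
every $x_l$ is a probability vector. Define
\begin{align}
d_l\triangleq x_{l+1}-\big[(1-\alpha_1)\overline{A}x_l+\alpha_1u\big].
\label{d}
\end{align}
The bracket is a probability vector, so $\|d_l\|_1\leq2$. It equals
$E[x_{l+1}\,|\,\mathscr{F}_l]$, because $x_l$ is
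$\mathscr{F}_l$-measurable and $\theta(l)$ is independent of
$\mathscr{F}_l$. Hence Proposition \ref{prop} applies to $\{d_l\}$.

By (\ref{fix}) and (\ref{d}),
\begin{align*}
x_{l+1}-x^*=(1-\alpha_1)\overline{A}(x_l-x^*)+d_l.
\end{align*}
Sum over $l=0,\dots,k-1$ and write
$s_k\triangleq k(\overline{x}_k-x^*)$ to get
\begin{align}
s_k+x_k-x_0=(1-\alpha_1)\overline{A}s_k+D_k.\label{sum}
\end{align}
By (\ref{norm}), $\|s_k\|_1\leq(1-\alpha_1)\|s_k\|_1+2+\|D_k\|_1$,
that is,
\begin{align}
\|\overline{x}_k-x^*\|_1\leq\frac{2+\|D_k\|_1}{\alpha_1k}.\label{key}
\end{align}

For $k\geq2$, the event $\|D_k\|_1>4\sqrt{k\log k}$ has probability at
most $2^nk^{-2}$ by (\ref{tail}). By the Borel--Cantelli lemma, almost
surely it occurs for only finitely many $k$. So (\ref{key}) gives
(\ref{rate}), which implies the other assertions.\hfill$\blacksquare$

\begin{remark}
The proof also bounds the error at a fixed time. Let $k\geq1$ and
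$\delta\in(0,1)$. Since $1/\alpha_1\leq n/(2\alpha)$, (\ref{tail}) and
(\ref{key}) show that with probability at least $1-\delta$,
\begin{align*}
\|\overline{x}_k-x^*\|_1\leq\frac n\alpha
\left(\frac1k+\sqrt{\frac{2\log(2^n/\delta)}{k}}\right).
\end{align*}
\end{remark}

\section{Extension to Simultaneous Updates of Multiple Pages}

In the second protocol of \cite{IshiiTempo} and \cite{ZCF}, each page
is active at each time with probability $\beta\in(0,1]$, independently
over pages and times. Let $J(k)$ be the set of pages active at time
$k$. For $J\subset\{1,\dots,n\}$, define
\begin{align*}
(A_J)_{jl}\triangleq
\begin{cases}
a_{jl},&j\in J\text{ or }l\in J,\\
1-\sum_{h\in J}a_{hl},&j=l\notin J,\\
0,&\text{otherwise}.
\end{cases}
\end{align*}
The recursion (\ref{alg}) is replaced by
\begin{align}
x_{k+1}=(1-\alpha_2)A_{J(k)}x_k+\alpha_2u,\label{alg2}
\end{align}
where
$\alpha_2\triangleq\frac{\alpha(1-(1-\beta)^2)}{1-\alpha(1-\beta)^2}
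\in(0,1)$. The next result contains the rate stated in
\cite[Remark 4]{ZCF}.

\begin{theorem}\label{thm3}
Under A1) and this activation rule, for every initial probability
vector the time average of (\ref{alg2}) satisfies the conclusions of
Theorems \ref{thm1} and \ref{thm2}, with $\alpha_2$ in place of
$\alpha_1$.
\end{theorem}

{\em Proof:} The matrices $A_{J(k)}$ are iid and stochastic. Each
off-diagonal entry of $A$ is kept with probability $p=1-(1-\beta)^2$
and is otherwise replaced by zero, and
$\frac{\alpha_2}{1-\alpha_2}=\frac{p\alpha}{1-\alpha}$. The proofs of
Lemma \ref{lem} and Theorems \ref{thm1} and \ref{thm2} use no other
property of the protocol, so they apply with $A_{J(k)}$ and $\alpha_2$
in place of $A_{\theta(k)}$ and $\alpha_1$.\hfill$\blacksquare$

\begin{remark}
For the same reason, under A1) the conclusions hold for any iid scheme
that keeps each link with a common probability $p>0$, moves the weight
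of each unused link to the diagonal entry of its column, and uses
$p\alpha/(1-\alpha+p\alpha)$ in place of $\alpha_1$. It does not
matter whether a link is unused because it was not selected or because
it failed.
\end{remark}

\section{Concluding Remarks}

For a stochastic link matrix and the iid protocols above, strong
consistency of DRPA and its rate both follow from the pathwise
inequality (\ref{key}) and one tail estimate.

Independence over time enters only through
$E[d_l\,|\,\mathscr{F}_l]=0$. For Markovian page selection, a question
raised in \cite{ZCF}, inequality (\ref{key}) remains true with the
same $\overline{A}$. The terms $d_l$ need not be conditionally
centered, however, so the proof does not cover that case. Nor do we
claim that the dependence on $n$ in Remark 1 is the best possible.

\begin{thebibliography}{99}

\bibitem{Azuma}
K. Azuma, ``Weighted sums of certain dependent random variables,''
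{\em T\^ohoku Math. J.}, vol. 19, pp. 357--367, 1967.

\bibitem{Breiman}
L. Breiman, ``The strong law of large numbers for a class of Markov
chains,'' {\em Ann. Math. Statist.}, vol. 31, pp. 801--803, 1960.

\bibitem{BrinPage}
S. Brin and L. Page, ``The anatomy of a large-scale hypertextual Web
search engine,'' {\em Computer Networks and ISDN Systems}, vol. 30,
pp. 107--117, 1998.

\bibitem{Chen}
H.-F. Chen, {\em Stochastic Approximation and Its Applications}.
Dordrecht: Kluwer, 2002.

\bibitem{GO}
P. W. Glynn and D. Ormoneit, ``Hoeffding's inequality for uniformly
ergodic Markov chains,'' {\em Statist. Probab. Lett.}, vol. 56,
pp. 143--146, 2002.

\bibitem{Hoeffding}
W. Hoeffding, ``Probability inequalities for sums of bounded random
variables,'' {\em J. Amer. Statist. Assoc.}, vol. 58, pp. 13--30,
1963.

\bibitem{IshiiTempo}
H. Ishii and R. Tempo, ``Distributed randomized algorithms for the
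PageRank computation,'' {\em IEEE Trans. Autom. Control}, vol. 55,
pp. 1987--2002, 2010.

\bibitem{Mou}
W. Mou, C. J. Li, M. J. Wainwright, P. L. Bartlett, and M. I. Jordan,
``On linear stochastic approximation: Fine-grained Polyak-Ruppert and
non-asymptotic concentration,'' arXiv:2004.04719, 2020.

\bibitem{PJ}
B. T. Polyak and A. B. Juditsky, ``Acceleration of stochastic
approximation by averaging,'' {\em SIAM J. Control Optim.}, vol. 30,
pp. 838--855, 1992.

\bibitem{Ravazzi1}
C. Ravazzi, P. Frasca, R. Tempo, and H. Ishii, ``Almost sure
convergence of a randomized algorithm for relative localization in
sensor networks,'' arXiv:1303.2830, 2013.

\bibitem{Ravazzi2}
C. Ravazzi, P. Frasca, R. Tempo, and H. Ishii, ``Ergodic randomized
algorithms and dynamics over networks,'' {\em IEEE Trans. Control
Netw. Syst.}, vol. 2, pp. 78--87, 2015; arXiv:1309.1349.

\bibitem{Sandric}
N. Sandri\'c and S. \v{S}ebek, ``Hoeffding's inequality for
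non-irreducible Markov models,'' arXiv:2111.14233, 2021.

\bibitem{Xing}
Y. Xing, X. He, H. Fang, and K. H. Johansson, ``Community structure
recovery and interaction probability estimation for gossip opinion
dynamics,'' arXiv:2102.09683, 2021.

\bibitem{ZCF}
W. Zhao, H.-F. Chen, and H.-T. Fang, ``Convergence of distributed
randomized PageRank algorithms,'' arXiv:1305.3178, 2013.

\end{thebibliography}

\end{document}
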